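\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MAXSAT}{\textup{MAXSAT}}
\newcommand{\MAXCSP}{\textup{MAXCSP}}
\newcommand{\MAXkSAT}{\textup{MAX-$k$-SAT}}
\newcommand{\MAXkCSP}{\textup{MAX-$k$-CSP}}

\title{A Dimension-Free Bound on the Number of\\ Near-Optimal Assignments for \MAXkSAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a fraction $P$ of the assignments of a \MAXSAT{} instance are optimal. How many must be $(1-\eps)$-approximate? We show that their fraction is $\Omega(P^{1-\gamma})$, with constants independent of the size of the instance, and study the supremum of the possible values of $\gamma$. For satisfiable formulas with clauses of any length and $\eps\le 0.07$, it is exactly the binary entropy $H(\eps)$. Without assuming satisfiability, for fixed $k$ and $\eps\to0$, it is asymptotic to $\eps\log_2(1/\eps)$ for \MAXkSAT{} and to $(\eps/k)\log_2(1/\eps)$ for Boolean \MAXkCSP. For unrestricted \MAXSAT{} we determine it within a factor $2+o(1)$ as $\eps\to0$, and show that it is strictly smaller than $H(\eps)$ for $0<\eps<1/2$.
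\end{abstract}

\section{Introduction}

\paragraph{Background.}
Let $f$ be a set of positively weighted constraints on $n$ Boolean variables. Write $\W(f,z)$ for the weight of the constraints satisfied by $z\in\{0,1\}^n$, write $w^\ast$ for its maximum, and put
\[
P_\eps(f)=2^{-n}\,\bigl|\{z:\W(f,z)\ge(1-\eps)w^\ast\}\bigr|.
\]
Uniform sampling needs $1/P_0(f)$ trials on average to meet an optimal assignment, and $1/P_\eps(f)$ trials to meet a $(1-\eps)$-approximate one. In \MAXkSAT{} and \MAXkCSP{} each constraint has at most $k$ variables, while \MAXSAT{} allows clauses of any length. Throughout, $\log$ has base $2$ and $H$ is the binary entropy function.

In 2025, Buhrman, Gharibian, Landau, Le Gall, Schuch and Tamaki~\cite{BGL} proved that every \MAXkSAT{} instance has, up to polynomial factors, at least
\begin{equation}\label{eq:old}
2^{\frac12H\left(\frac{\eps}{2k}\right)n}=2^{\Omega\left(\frac{\eps}{k}\log\frac{k}{\eps}\right)n}
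\end{equation}
assignments that are $(1-\eps)$-approximate. The logarithm in this exponent is what puts uniform sampling ahead of the bounds for Hirsch's local search~\cite{Hirsch}.

However, many instances already have more \emph{optimal} assignments than \cref{eq:old} promises, and for them the bound says nothing. We ask whether the gain from approximation, including its logarithm, is present on each instance: \emph{how large must $P_\eps(f)$ be in terms of $P_0(f)$?}

\paragraph{Previous counting bounds.}
The proof of \cref{eq:old} fixes one optimal assignment and flips a few of its variables. Le Gall and Tamaki~\cite{LT} use neighborhoods of one optimum in a similar way to analyze exact algorithms. Gharibian, Le Gall, Mataraarachchi and Tamaki~\cite{GLMT} give nearly optimal worst-case bounds of this kind for local Hamiltonians, together with a classical example that has a unique ground state. To our knowledge, the dependence on $P_0$ has not been studied.

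One can perturb all optimal assignments at once and count the results with Harper's isoperimetric theorem~\cite{Harper} or Mrs.\ Gerber's Lemma~\cite{WZ}, but this loses the logarithm. For example, consider the objective $\min\{|z|,3n/4\}$, where $|z|$ is the Hamming weight. Like a formula, it loses in expectation at most an $\eps$ fraction of its value when each bit is flipped with probability $\eps$. Yet it has $P_\eps=P_0^{1-O(\eps)}$ for large $n$. A positive answer must therefore use more than stability under flips.

\paragraph{Our results.}
The \emph{saving} $\gamma(\eps)$ of a class of instances is the supremum of the $\gamma\in[0,1]$ for which there is a constant $c>0$ such that
\[
P_\eps(f)\ge c\cdot P_0(f)^{1-\gamma}\qquad\text{for every $f$ in the class.}
\]
The constant may depend on the class, on $\eps$ and on $\gamma$. It may not depend on the number of variables, the number of constraints or the weights. Our first theorem determines the saving exactly.

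\begin{theorem}\label{th:sat}
For $0<\eps\le0.07$, the class of satisfiable weighted CNF formulas, with clauses of any length, has saving $\gamma(\eps)=H(\eps)$.
\end{theorem}

Thus, for fixed $\eps\le 0.07$, a formula with $2^{n-d}$ solutions has at least $2^{n-d+H(\eps)d-o(d)}$ assignments that falsify at most an $\eps$ fraction of its clauses. A formula made of $d$ unit clauses attains this exponent. \Cref{table} compares it with the exponents of~\cite{BGL}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
&\cite{BGL}, $k=3$&\cite{BGL}, $k=4$&\cref{th:sat}, any length\\\hline
$\eps=0.05$&0.9352&0.9451&0.7136\\
$\eps=0.01$&0.9817&0.9847&0.9192\\
$\eps=0.001$&0.9973&0.9978&0.9886\\\hline
\end{tabular}
\caption{Exponents in the number of samples that suffice on a satisfiable formula. The first two columns are exponents of $2^n$, for clauses with exactly $k$ literals. The last column is the exponent $1-H(\eps)$ of $1/P_0(f)$, which is at most $2^n$.}\label{table}
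\end{table}

Our second theorem drops the satisfiability assumption.

\begin{theorem}\label{th:main}
The following hold for weighted instances, satisfiable or not.
\begin{enumerate}
\item[(a)] For fixed $k$ and $\eps\to0$, \MAXkSAT{} has saving $\eps\left(\log\frac1\eps\pm O_k(\log\log\frac1\eps)\right)$.
\item[(b)] For fixed $k$ and $\eps\to0$, Boolean \MAXkCSP{} has saving $\frac\eps k\left(\log\frac1\eps\pm O_k(\log\log\frac1\eps)\right)$.
\item[(c)] For $0<\eps<1/2$, the saving of \MAXSAT{} satisfies
\[
\tfrac1{11}\,\eps\log\tfrac1\eps\le\gamma(\eps)<H(\eps).
\]
Moreover, $\gamma(\eps)\ge(\frac12-o(1))\,\eps\log\frac1\eps$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

Since $P_0(f)\ge2^{-n}$, part (c) contains a version of \cref{eq:old} with no dependence on $k$. Its strict inequality shows that \cref{th:sat} needs satisfiability. We leave open the factor $2$ in (c), and whether \cref{th:sat} extends to all $\eps\le1/2$.

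The proofs give weight $e^{-\beta u}$ to each near-optimal assignment whose loss is $u$. If this distribution is concentrated near the largest permitted loss, then many assignments must have that loss. Otherwise the cutoff matters little, and we show that the entropy is large by revealing the variables one at a time.

\paragraph{Relation with prior work.}
Revealing variables in order and charging their flips to clauses with a single true literal goes back to Paturi, Pudl\'ak and Zane~\cite{PPZ}. Bounding the relative entropy of an exponentially tilted distribution coordinate by coordinate is the basis of the entropy method for concentration~\cite{BLM}. We use it to prove lower bounds on tails.

We claim no new fastest algorithm. Following the refutations of the Exponential Time Hypothesis in 2026, sparse \MAXkSAT{} is solvable in subexponential time (see~\cite[Proposition 3.11]{Maj}). Our results concern the number of good assignments, and hence the cost of uniform sampling on each instance.

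\section{General Result for \texorpdfstring{\MAXCSP}{MAXCSP}}

Delete all constraints that can never be satisfied, and scale the weights $w_C$ so that $w^\ast=1$. The \emph{loss} of an assignment is $u(z)=1-\W(f,z)$. Let $z^i$ be $z$ with its $i$th bit flipped, and set
\[
\Delta_i(z)=u(z^i)-u(z),\qquad d(t)=\ln\frac1{P_t(f)}.
\]
Let $S$ be a number such that
\[
\sum_{i=1}^n\max\{\Delta_i(z),0\}\le S\qquad\text{for all }z.
\]
The constraints satisfied by $z$ have total weight at most $1$. We can therefore take $S=k$ for \MAXkCSP. We can take $S=1$ for \MAXSAT, because a satisfied clause is falsified by at most one single flip.

For $\beta>0$ and $t\ge0$, let $\mu_{\beta,t}$ be the distribution on $\{z:u(z)\le t\}$ that is proportional to $e^{-\beta u(z)}$. For any distribution $\mu$ on $\{0,1\}^n$, define its \emph{entropy deficit} and its \emph{boundary} by
\[
D(\mu)=n\ln2+\sum_z\mu(z)\ln\mu(z),\qquad
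B(\mu)=\sum_z\mu(z)\,\bigl|\{i:\mu(z^i)=0\}\bigr|.
\]
We call $\Psi>0$ \emph{admissible at level $t$} if
\[
D(\mu_{\beta,t'})\le\beta\Psi+B(\mu_{\beta,t'})\qquad\text{for all $\beta>0$ and $0\le t'\le t$.}
\]
All our lower bounds on savings come from the following theorem.

\begin{theorem}\label{th:growth}
Let $0\le s<t$ and $0<\tau<t-s$. If $\Psi$ is admissible at level $t$, then
\[
d(t)\le\frac{\Psi}{\Psi+t-s-\tau}\,d(s)+\frac{2S}{\tau}.
\]
\end{theorem}

\begin{proof}
The statement is clear if $d(s)=0$. Otherwise put $\beta=d(s)/(\Psi+t-s-\tau)$, so that the goal is $d(t)\le\beta\Psi+2S/\tau$. Let
\[
Z(t')=2^{-n}\sum_{z:\,u(z)\le t'}e^{-\beta u(z)}.
\]
Suppose first that $Z(t)\ge2Z(t-\tau)$. Then
\[
e^{-\beta(t-\tau)}P_t(f)\ge Z(t)-Z(t-\tau)\ge Z(t-\tau)\ge e^{-\beta s}P_s(f),
\]
so $d(t)\le d(s)-\beta(t-s-\tau)=\beta\Psi$.

Suppose now that $Z(t)<2Z(t-\tau)$. A pair $(z,i)$ contributes to $B(\mu_{\beta,t'})$ exactly when $u(z)\le t'<u(z^i)$. These values of $t'$ form an interval of length $\max\{\Delta_i(z),0\}$. Hence
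\[
\int_{t-\tau}^tB(\mu_{\beta,t'})\,dt'\le\frac{S\,Z(t)}{Z(t-\tau)}\le2S,
\]
and some $t'\in[t-\tau,t]$ has $B(\mu_{\beta,t'})\le2S/\tau$. The support of $\mu_{\beta,t'}$ has at most $2^nP_t(f)$ elements, so $d(t)\le D(\mu_{\beta,t'})\le\beta\Psi+2S/\tau$.
\end{proof}

Suppose that the same $S$ works for every instance of a class, and that the same $\Psi$ is admissible at level $\eps$ for all of them. Taking $s=0$ and $\tau$ arbitrarily small gives
\begin{equation}\label{eq:saving}
\gamma(\eps)\ge\frac{\eps}{\Psi+\eps}.
\end{equation}

To find admissible values, draw $z$ from $\mu$ and reveal its bits in order. Let $b_i(z)$ be a most likely value of $z_i$ given $z_1,\dots,z_{i-1}$, and let $m_i(z)\le1/2$ be the conditional probability of the other value. Both depend only on $z_1,\dots,z_{i-1}$. On prefixes of probability zero, choose them arbitrarily. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
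D(\mu)=\sum_{i=1}^n\E_\mu\, a(m_i),\qquad\text{where}\quad
a(m)=(1-H(m))\ln2=\sum_{j\ge1}\frac{(1-2m)^{2j}}{2j(2j-1)}.
\end{equation}
The coefficients of this series sum to $\ln 2$, so for $0\le m\le 1/2$,
\begin{equation}\label{eq:a}
a(m)\le(1-2m)^2\ln2\le(1-2m)\ln2.
\end{equation}

Following~\cite{BGL}, let $\ell_i$ be the weight of the constraints that involve variable $i$, and let $\ell=\sum_i\ell_i$. For a parameter $\theta\ge0$, put
\[
N(z)=\{i: z_i\ne b_i(z)\text{ and }\Delta_i(z)<-\theta\ell_i\},\qquad
G(z)=\sum_{i\in N(z)}|\Delta_i(z)|.
\]
Each variable of $N(z)$ has its less likely value, and flipping it improves $z$. We write $N_C(z)$ for the number of variables of a constraint $C$ that lie in $N(z)$.

\begin{lemma}\label{lem:entropy}
For $\mu=\mu_{\beta,t}$, any $\theta\ge0$ and any $L>0$,
\[
D(\mu)\le B(\mu)+\beta\ln2\left(\frac SL+\theta\ell+\frac{e^L}{L}\,\E_\mu G\right).
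\]
\end{lemma}

\begin{proof}
By \cref{eq:chain,eq:a},
\[
\frac{D(\mu)}{\ln2}\le\sum_i\E_\mu(1-2m_i)=\sum_i\ \sum_{z:\,z_i=b_i(z)}\bigl(\mu(z)-\mu(z^i)\bigr).
\]
Terms with $\mu(z)=0$ are nonpositive, and terms with $\mu(z^i)=0$ sum to at most $B(\mu)$. Every other term equals $\mu(z)(1-e^{-h})=\mu(z^i)(e^h-1)$, where $h=\beta\Delta_i(z)$. We split these terms into three groups.

If $h\ge L$, the term is at most $\mu(z)h/L$. Such terms sum to at most $\beta S/L$.

If $\Delta_i(z)\le\theta\ell_i$, the term is at most $\mu(z)\beta\theta\ell_i$. Such terms sum to at most $\beta\theta\ell$.

In the remaining case we have $0<h<L$. Also $i\in N(z^i)$, since $b_i(z^i)=b_i(z)$ and $\Delta_i(z^i)=-\Delta_i(z)$. As $(e^h-1)/h$ is increasing, the term is at most $\mu(z^i)\,\beta|\Delta_i(z^i)|\,e^L/L$. Such terms sum to at most $\beta(e^L/L)\,\E_\mu G$.
\end{proof}

A near-optimal assignment cannot have large $G(z)$, since performing a random subset of the improving flips would then beat the optimum. For bounded arity this gives the following.

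\begin{corollary}\label{cor:arity}
Fix $k$ and $S\in[1,k]$. Any class of \MAXkCSP{} instances that all admit the bound $S$ has, as $\eps\to0$, saving
\[
\gamma(\eps)\ge\frac\eps S\left(\log\frac1\eps-3\log\log\frac1\eps-O_k(1)\right).
\]
\end{corollary}

\begin{proof}
Let $0<\theta\le1$ and $u(z)\le\eps$. Flip each variable of $N(z)$ independently with probability $q$, and let $F(q)$ be the expected weight of the resulting assignment. Then $F'(0)=G(z)$. Each mixed second difference of a constraint $C$ has absolute value at most $2w_C$. Thus, on $[0,1]$,
\[
|F''(q)|\le\sum_C2w_CN_C(N_C-1)\le2k\sum_{i\in N(z)}\ell_i\le\frac{2kG(z)}\theta.
\]
Since $F(q)\le1$ and $F(0)\ge1-\eps$, Taylor's theorem gives $\eps\ge qG(z)-q^2kG(z)/\theta$. At $q=\theta/(2k)$ this reads $G(z)\le4k\eps/\theta$.

A uniform assignment satisfies each constraint with probability at least $2^{-k}$, so $\ell\le k2^k$. For small $\eps$, take $L=\ln\frac1\eps-3\ln\ln\frac1\eps$ and $\theta=L^{-2}$. Then $\eps e^L\le L^{-3}$, and \cref{lem:entropy} shows that
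\[
\Psi=\ln2\left(\frac SL+\frac{k2^k+4k}{L^2}\right)
\]
is admissible at level $\eps$. By \cref{eq:saving}, $\gamma(\eps)\ge\eps\,(L-O_k(1))/(S\ln2)$.
\end{proof}

\begin{proof}[Proof of \cref{th:main}(a) and (b)]
The lower bounds are \cref{cor:arity} with $S=1$ and $S=k$. For the upper bounds, give weight $n^{-k}$ to the conjunction $\bar x_{i_1}\wedge\dots\wedge\bar x_{i_k}$ for each tuple in $\{1,\dots,n\}^k$. Then $\W(f,z)=(1-|z|/n)^k$. For $\eps\le1/2$ we obtain
\[
P_0(f)=2^{-n},\qquad P_\eps(f)\le2^{-(1-H(p))n},\qquad\text{where }p=1-(1-\eps)^{1/k}.
\]
Letting $n\to\infty$ shows that the saving of \MAXkCSP{} is at most $H(p)=\frac\eps k(\log\frac1\eps+O_k(1))$. For $k=1$ the instance is a satisfiable set of unit clauses. Every class that contains these formulas therefore has
\begin{equation}\label{eq:upper}
\gamma(\eps)\le H(\eps)=\eps\left(\log\tfrac1\eps+O(1)\right).
\end{equation}
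This applies in particular to \MAXkSAT.
\end{proof}

\section{Application to \texorpdfstring{\MAXSAT}{MAXSAT}}

From now on the constraints are clauses of arbitrary length, and $S=1$. We treat a clause as a set of literals. Clauses that are always true do not affect the loss, and we omit them from all sums. Since a uniform assignment satisfies each clause with probability at least $1/2$, we have $\sum_Cw_C\le2$.

A long falsified clause may contain many improving variables, and their gains overlap. The condition $z_i\ne b_i(z)$ in the definition of $N(z)$ controls this overlap.

\begin{lemma}\label{lem:long}
Let $0\le t\le\eps$ with $0<\eps<1$, let $\mu=\mu_{\beta,t}$, and let $\theta=0$. Then $\E_\mu G\le4\sqrt\eps$.
\end{lemma}

\begin{proof}
Let $\mathbf 1_C(z)$ indicate that $z$ falsifies $C$. Call a variable $i$ of $C$ \emph{favorable} if the value $b_i(z)$ would satisfy $C$. Whether $i$ is favorable is known before $z_i$ is revealed. If it is, then it fails to satisfy $C$ with conditional probability at most $1/2$. If $C$ is falsified and $N_C\ge j$, then there are at least $j$ favorable variables and the first $j$ of them all fail. This event has probability at most $2^{-j}$, so
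\[
\E_\mu\left[\mathbf 1_C\binom{N_C}2\right]\le\sum_{j\ge2}(j-1)2^{-j}=1.
\]

Fix $z$ in the support of $\mu$, and flip each variable of $N(z)$ independently with probability $q$. A falsified clause becomes satisfied with probability at least $qN_C-q^2\binom{N_C}2$. A clause with exactly one true literal can become falsified only if the variable of that literal is in $N(z)$, and then with probability at most $q$. Any other satisfied clause becomes falsified with probability at most $q^2$. After multiplying by the weights, the terms linear in $q$ add up to $qG(z)$. The expected gain is at most $u(z)\le\eps$, and hence
\[
\eps\ge qG(z)-q^2\left(1+\sum_Cw_C\mathbf 1_C(z)\binom{N_C(z)}2\right).
\]
Averaging gives $\eps\ge q\,\E_\mu G-3q^2$. Take $q=\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of \cref{th:main}(c)]
By \cref{lem:entropy,lem:long}, the value $\Psi=(1+4\sqrt\eps\,e^L)(\ln2)/L$ is admissible at level $\eps$ for every $L>0$. The choice $L=\frac12\ln\frac1\eps$ gives $\Psi=10/\log\frac1\eps$. Since $\eps\log\frac1\eps\le1$, \cref{eq:saving} yields $\gamma(\eps)\ge\frac1{11}\eps\log\frac1\eps$. For $\eps\to0$, the choice $L=\frac12\ln\frac1\eps-\ln\ln\frac1\eps$ gives $\Psi=(2+o(1))/\log\frac1\eps$, which proves the asymptotic lower bound.

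For the upper bound, let $k$ be large, let $n$ be a multiple of $k$, and put $\alpha=\frac1k(1-\frac1k)^{1-k}\le e/k$. Give weight $1/n$ to each unit clause $\bar x_i$. Give weight $\alpha n^{-k}$ to the clause $x_{i_1}\vee\dots\vee x_{i_k}$ for each tuple in $\{1,\dots,n\}^k$. With these unscaled weights and $\xi=|z|/n$,
\[
\W(f,z)=1-\xi+\alpha\bigl(1-(1-\xi)^k\bigr).
\]
This is strictly concave in $\xi$ and maximal at $\xi=1/k$, so $P_0(f)=2^{-(1-H(1/k))n-o(n)}$. Since $w^\ast\ge1$, every $(1-\eps)$-approximate assignment has $\xi\le\eps+e/k$, which is below $1/2$ for large $k$. Letting $n\to\infty$, we get
\[
1-\gamma(\eps)\ge\frac{1-H(\eps+e/k)}{1-H(1/k)}.
\]
The numerator is $1-H(\eps)-O_\eps(1/k)$, and the denominator is at most $1-(\log k)/k$. For large $k$ the ratio exceeds $1-H(\eps)$.
\end{proof}

\begin{remark}
This example needs many optimal assignments. Fix an optimum of any \MAXSAT{} instance, and charge the weight of each satisfied clause to one variable that satisfies it. Flipping a set of variables loses at most their total charge. In every cyclic order of the variables, one of the $n$ arcs of length $r=\lfloor\eps n\rfloor$ has charge at most $\eps w^\ast$. Averaging over cyclic orders, as in Katona's method~\cite{Katona}, gives at least $\binom nr/n$ assignments that are $(1-\eps)$-approximate. So for $\eps\le1/2$ the best exponent in terms of $n$ alone is exactly $H(\eps)$, whether or not the formula is satisfiable.
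\end{remark}

\section{Application to Satisfiable Formulas}

We now prove \cref{th:sat} by finding a sharp admissible value. For $0<r<1/2$, define
\[
\Lambda(r)=\ln\frac{1-r}r=-a'(r),\qquad\psi(r)=\frac{a(r)}{\Lambda(r)}.
\]
This function comes from the extremal formula. For unit clauses of equal weight on distinct variables and no cutoff, the entropy deficit is exactly $\beta\psi(r)$, where $r$ is the probability that a given clause is falsified.

Extend $\psi$ by zero to $r=0$ and to $[1/2,1]$. Let $\phi$ be the least concave function on $[0,1]$ with $\phi\ge\psi$. We will use $\phi$ as a potential for each clause. The two properties we need are in the next lemma, which is proved at the end of the section.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item[(i)] On $[0,0.07]$, the function $\psi$ is increasing and $\phi=\psi$.
\item[(ii)] For $0<p\le m<1/2$,
\[
\frac{a(m)}{\ln\left(1+\frac{1-2m}{p}\right)}\le\phi(p)-m\,\phi\left(\frac pm\right).
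\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sharp}
If $f$ is satisfiable and $0<t\le0.07$, then $\psi(t)$ is admissible at level $t$.
\end{lemma}

\begin{proof}
Satisfiability gives $u=\sum_Cw_C\mathbf 1_C$ and $\sum_Cw_C\le1$. Let $\mu=\mu_{\beta,t'}$ with $t'\le t$, and define
\[
\Phi_i=\sum_Cw_C\,\phi\bigl(\E_\mu[\mathbf 1_C\mid z_1,\dots,z_i]\bigr),\qquad 0\le i\le n.
\]
We have $\Phi_n\ge0$. Concavity, $\phi(0)=0$ and \cref{lem:scalar}(i) give $\Phi_0\le\phi(\E_\mu u)\le\psi(t)$.

Fix $i$ and a prefix $z_1,\dots,z_{i-1}$ of positive probability. Let $\nu$ be $\mu$ conditioned on this prefix, and write $b=b_i$ and $m=m_i$. Let $\pi$ be the probability under $\nu$ that $z_i=b$ and $\mu(z^i)=0$. We claim that
\begin{equation}\label{eq:step}
a(m)\le\beta\,(\Phi_{i-1}-\E_\nu\Phi_i)+\pi.
\end{equation}
Averaging this over prefixes and summing over $i$ gives, by \cref{eq:chain}, the required bound $D(\mu)\le\beta\psi(t)+B(\mu)$.

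By concavity, every clause contributes a nonnegative amount to $\Phi_{i-1}-\E_\nu\Phi_i$. This proves \cref{eq:step} if $m=1/2$, so assume $m<1/2$. Put $p_C=\E_\nu\mathbf 1_C$. Let $K$ be the set of clauses with $p_C>0$ that contain the literal made true by $z_i=b$. For $C\in K$ we have $p_C\le m$. Revealing $z_i$ changes $p_C$ to $p_C/m$ with probability $m$, and to $0$ otherwise. For $C\in K$ define
\[
\lambda_C=\ln\left(1+\frac{1-2m}{p_C}\right),\qquad\sigma_C=\frac{\beta w_C}{\lambda_C},
\]
and let $\sigma=\sum_{C\in K}\sigma_C$. By \cref{lem:scalar}(ii), $\beta(\Phi_{i-1}-\E_\nu\Phi_i)\ge\sigma\,a(m)$. It remains to show that $(1-\sigma)a(m)\le\pi$, and we may assume $\sigma<1$.

Consider $z$ with $\nu(z)>0$ and $z_i\ne b$. Every clause that is falsified by $z$ and satisfied by $z^i$ lies in $K$. Therefore
\[
\frac{\nu(z^i)}{\nu(z)}\le\exp\Bigl(\sum_{C\in K}\sigma_C\lambda_C\mathbf 1_C(z)\Bigr)
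\le1+\sum_{C\in K}\sigma_C\,(e^{\lambda_C}-1)\,\mathbf 1_C(z).
\]
The second inequality is convexity of the exponential, with weights $\sigma_C$ and the remaining weight $1-\sigma$ placed at $0$. Multiply by $\nu(z)$ and sum over all such $z$. The left side sums to $1-m-\pi$. Since $(e^{\lambda_C}-1)p_C=1-2m$, we obtain
\[
1-m-\pi\le m+\sigma(1-2m).
\]
Thus $(1-\sigma)(1-2m)\le\pi$. Since $a(m)\le1-2m$ by \cref{eq:a}, this proves \cref{eq:step}.
\end{proof}

\begin{proof}[Proof of \cref{th:sat}]
The upper bound is \cref{eq:upper}. For the lower bound, fix an integer $J\ge2$ and put $\eta=\eps/J$. For $j=1,\dots,J$, apply \cref{th:growth} with $s=(j-1)\eta$, $t=j\eta$, $\tau=\eta/J$ and $\Psi=\psi(j\eta)$, which is admissible by \cref{lem:sharp}. Every satisfiable formula then obeys
\[
d(\eps)\le\kappa_J\,d(0)+\frac{2J^3}\eps,\qquad\text{where}\quad
\kappa_J=\prod_{j=1}^J\left(1+\frac{(1-1/J)\,\eta}{\psi(j\eta)}\right)^{-1}.
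\]
Hence $\gamma(\eps)\ge1-\kappa_J$. As $J\to\infty$, the quantities $\eta/\psi(j\eta)$ are all at most $\eta/\psi(\eta)$, which tends to $0$. Their sum is a Riemann sum of the decreasing integrable function $1/\psi=-(\ln a)'$. Therefore
\[
\lim_{J\to\infty}\kappa_J=\exp\left(-\int_0^\eps\frac{dr}{\psi(r)}\right)=\frac{a(\eps)}{a(0)}=1-H(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{lem:scalar}]
(i) Put $Q(r)=r(1-r)\Lambda(r)^2$. On $(0,1/2)$ we have
\[
\psi'=\frac aQ-1,\qquad Q'=\Lambda\cdot\bigl((1-2r)\Lambda-2\bigr),\qquad(Q-a)'=\Lambda\cdot\bigl((1-2r)\Lambda-1\bigr).
\]
The function $(1-2r)\Lambda$ decreases from $\infty$ to $0$. So $Q-a$ first increases and then decreases, with limits $-\ln2$ at $0$ and $0$ at $1/2$. It therefore has a unique zero $r_0\in(0,1/2)$, and $\psi$ increases before $r_0$ and decreases after it. Direct evaluation gives
\[
Q(0.07)<0.436<0.439<a(0.07),\qquad a(0.08)<0.415<0.439<Q(0.08),
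\]
so $0.07<r_0<0.08$. On $(0,0.08]$ we have $(1-2r)\Lambda\ge0.84\ln11.5>2$. There $Q$ increases and $a$ decreases, so $\psi$ is concave. It follows that $r\mapsto\psi(\min\{r,r_0\})$ is a concave majorant of $\psi$ on $[0,1]$. Hence $\phi=\psi$ on $[0,r_0]$.

(ii) For $0<x<1/2$ put $g(x)=\Lambda(x)/(1-2x)$, $R(x)=a(x)/(1-2x)$ and $\rho=-R'$. Then $\psi=R/g$. With $y=1-2x$,
\[
g(x)=\sum_{j\ge0}\frac{2y^{2j}}{2j+1},\qquad
\rho(x)=\sum_{j\ge0}\frac{y^{2j}}{j+1}=-\frac{\ln(1-y^2)}{y^2}.
\]
We first show that
\begin{equation}\label{eq:major}
\psi(r)\,g(mr)\le(1-r)\,\rho(m)\qquad\text{for }0<r<1/2.
\end{equation}
Termwise differentiation gives $dg/dy\le2y/(1-y^2)\le1/(1-y)$, that is, $g'(x)\ge-1/x$. Hence $g(mr)\le g(r)+\ln(1/m)$. By \cref{eq:a}, $\psi(r)g(r)=R(r)\le(1-2r)\ln2$. With $y=1-2r$, and using $g(r)\ge2+2y^2/3$, we also get
\[
\frac{\psi(r)}{1-r}\le\frac{y\ln2}{(1+y)(1+y^2/3)}\le\frac38\ln2<0.26.
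\]
The middle inequality is equivalent to $(y-1)^2(y+3)\ge0$. Together these bounds give
\[
\frac{\psi(r)\,g(mr)}{1-r}\le\ln2+0.26\ln\frac1m.
\]
Now let $y=1-2m$. We have $\ln\frac1m=\ln2+\ln(1+y)+y^2\rho(m)$, and comparing coefficients gives $\rho(m)\ge1+\frac12y^2\rho(m)$. Using $\rho(m)\ge1$ and $\ln(1+y)\le y$, we find
\[
\rho(m)-0.26\ln\frac1m\ge1-0.26\ln2+(0.24y^2-0.26y)\ge1-0.181-0.071>\ln2.
\]
This proves \cref{eq:major}.

Next, $1/g(x)=\int_0^1x^v(1-x)^{1-v}\,dv$. This integral is concave in $x\in[0,1]$ and symmetric about $1/2$, hence nondecreasing on $[0,1/2]$. It follows that $r\mapsto\rho(m)(1-r)/g(mr)$, taken to be $0$ at $r=0$, is nonnegative and concave on $[0,1]$. By \cref{eq:major} it dominates $\psi$, and so it dominates $\phi$. Evaluating at $r=p/m$, and using that $\rho=-R'$ is decreasing, we get
\begin{equation}\label{eq:second}
m\,\phi\left(\frac pm\right)\le\frac{(m-p)\rho(m)}{g(p)}\le\frac{R(p)-R(m)}{g(p)}.
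\end{equation}
Finally, $v\mapsto\ln(1+v/p)$ is concave and vanishes at $0$, so
\[
\ln\left(1+\frac{1-2m}p\right)\ge\frac{1-2m}{1-2p}\,\ln\left(1+\frac{1-2p}p\right)=(1-2m)\,g(p).
\]
The left side of (ii) is therefore at most $R(m)/g(p)$. Adding \cref{eq:second} gives a total of at most $R(p)/g(p)=\psi(p)\le\phi(p)$, as required.
\end{proof}

\end{document}
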